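\documentclass[]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Imn}{Im}
\DeclareMathOperator{\Rem}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\wh}{\widehat}

\begin{document}

\title[]{A Sharp Inverse H\"older Inequality\\ for Fourier Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Phase Retrieval, Stability, Random Phases, Selection of Characters}
\subjclass[2020]{42A61, 42B10, 45Q05, 46B09}

\begin{abstract}
Steinerberger showed that two functions which are close in $L^p$, $1\le p<2$, and whose Fourier transforms have nearly the same modulus, are close in $L^2$. His rate depends on smoothness, and he suggested that it may be optimal. We find the true rate for typical functions, and it does not depend on smoothness. If $f$ has random Fourier phases and any positive Sobolev regularity, then almost surely, for all $g$ and with $\varepsilon=\|f-g\|_{L^p(\R^n)}$,
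$$\|f-g\|_{L^2(\R^n)}\le 3\cdot\||\wh f|-|\wh g|\|_{L^2(\R^n)}+c_f\,\varepsilon\,\log(2+1/\varepsilon)^{\frac1p-\frac12}.$$
The last term is optimal up to constants. To reach it we remove, for the trigonometric system, the iterated logarithm from the Bourgain--Talagrand theorem on selecting a proportion of characters: on a random half of $N$ consecutive frequencies, the $L^1$ and $L^2$ norms agree up to the sharp factor $\sqrt{\log N}$. This is false for Walsh functions, and the proof uses a Sylvester--Gallai argument.
\end{abstract}

\maketitle

\section{Introduction and Results}
\subsection{Introduction}
A diffraction experiment records $|\wh f|$, where $\wh f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$, and loses the phase. How well $f$ can be recovered from such data is an old question, surveyed in \cite{grohs}. There is no uniform stability in infinite dimensions \cite{cahill}, and the Fourier problem can be badly conditioned even after discretization \cite{bar}. Local $L^2$ stability was recently proved for the short-time Fourier transform \cite{bert}, where the data are highly redundant. For the Fourier transform itself some prior information on $f$ is indispensable. Steinerberger \cite{stein} proposed to use an approximation of $f$ in $L^p$, $p<2$, in place of the usual support constraint. We write $\|\cdot\|_p$ for the $L^p$ norm.

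\begin{proposition}[\cite{stein}] Let $1\le p<2$ and $f,g\in L^1(\R^n)\cap L^2(\R^n)$. Then
\begin{equation}\label{eq:st}
\|f-g\|_2\le 2\cdot\||\wh f|-|\wh g|\|_2+h_f(\|f-g\|_p)+2\cdot J(f,g),
\end{equation}
where $J(f,g)=\|\Imn(\overline{\wh f}\,|\wh f|^{-1}\wh g)\|_2$ and
$$h_f(\varepsilon)=\Big(8\int_{|\wh f|\le10\varepsilon}|\wh f|^2\,d\xi\Big)^{1/2}+\varepsilon\cdot 1_{p>1}.$$
\end{proposition}

If $\wh f$ lives on a set of volume $V$, then $h_f(\varepsilon)\lesssim\sqrt V\varepsilon$ for $p=1$. If $|\wh f(\xi)|$ decays like $|\xi|^{-\alpha}$, then $h_f(\varepsilon)\asymp\varepsilon^{1-n/(2\alpha)}$, and the exponent tends to zero for rough functions. Steinerberger likens \eqref{eq:st} to an inverse H\"older inequality and raises the possibility that it is optimal up to constants. Railo \cite{railo} removed $J$ from the band-limited estimate and proved versions in Sobolev spaces, with the same polynomial dependence on $V$.

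These rates are computed from $|\wh f|$ alone, and the example in \cite{stein} that shows sharpness has constant phase. We ask what happens when the phase is typical. The answer is that $\sqrt V$ becomes $\sqrt{\log V}$ for spectra in a ball, and that the H\"older exponent becomes 1. An inverse H\"older inequality holds up to a logarithm, which we determine exactly.

\section{The Result}
\subsection{The simplest case.}
Start with any function in $L^2(\R^n)$ whose Fourier transform vanishes for $|\xi|>N$, where $N\ge2$ is an integer. On each cube $k+[0,1)^n$, $k\in\Z^n$, multiply the Fourier transform by an independent, uniformly distributed unimodular number. Call the result $f$. The modulus of the Fourier transform has not changed.

\begin{corollary}\label{cor:band} With probability at least $1-N^{-2}$, for all $g\in L^2(\R^n)$,
$$\|f-g\|_2\le3\cdot\||\wh f|-|\wh g|\|_2+c_n\sqrt{\log N}\cdot\|f-g\|_1.$$
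\end{corollary}

Here $g$ may be chosen with full knowledge of $f$. The factor provided by \cite{railo,stein} is $N^{n/2}$. For functions that are not band-limited the gain appears in the exponent. Consider the compactly supported Gaussian field
\begin{equation}\label{eq:gauss}
f(x)=\varphi(x)\sum_{k\in\Z^n}\frac{\gamma_k}{(1+|k|)^{\alpha}}\,e^{2\pi ik\cdot x},\qquad\alpha>\frac n2,
\end{equation}
where $\varphi\in C_c^\infty((-\frac12,\frac12)^n)$, $\varphi(0)=1$, and the $\gamma_k$ are independent standard complex Gaussians. The smallest increasing function that can replace $h_f$ in an inequality of the form \eqref{eq:st}, with constants $K$ and $K'$ in front of the other two terms, is
$$\omega_f(\varepsilon)=\sup\Big\{\|f-g\|_2-K\||\wh f|-|\wh g|\|_2-K'J(f,g):\ g\in L^1\cap L^2,\ \|f-g\|_p\le\varepsilon\Big\}.$$

\begin{corollary}\label{cor:law} Let $f$ be given by \eqref{eq:gauss} and let $1\le p<2$. Suppose that $K=K'=2$, or that $K\ge3$ and $K'\ge0$. Then, almost surely,
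$$\omega_f(\varepsilon)\asymp\varepsilon\Big(\log\frac1\varepsilon\Big)^{\frac1p-\frac12}\qquad\mbox{as }\varepsilon\to0.$$
\end{corollary}

Neither the smoothness $\alpha$ nor the dimension affects the rate. In contrast, $\E\,h_f(\varepsilon)^2\asymp\varepsilon^{2-n/\alpha}$. If every $\gamma_k$ is replaced by 1, the rate $\varepsilon^{1-n/(2\alpha)}$ is attained for $p=1$ (see the end of \S\ref{sec:cor}). The H\"older loss in \eqref{eq:st} is thus caused by aligned phases.

\subsection{The General Result.}
Let $D\ge1$. We call complex random variables $(Y_k)$ \emph{$D$-weakly dependent} if, for every finite subfamily and all Borel functions $F_k\ge0$,
$$\E\prod_kF_k(Y_k)\le\prod_k\big(\E F_k(Y_k)^D\big)^{1/D}.$$
By H\"older's inequality this holds if the family splits into $D$ subfamilies, each consisting of independent variables. It also holds for jointly circular Gaussian variables whose correlation matrix has norm at most $D$ \cite[Theorem 1(i)]{chen}.

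A random $f\in L^2(\R^n)$, with $\wh f$ jointly measurable, has \emph{random phases} if for some $D$
\begin{enumerate}
\item the law of $\wh f(\xi)$ is rotation invariant whenever $|\xi|\ge D$, and
\item for each $\theta\in[0,1)^n$, the family $(\wh f(k+\theta))_{k\in\Z^n}$ is $D$-weakly dependent.
\end{enumerate}
Both examples above are of this kind.

\begin{thm}\label{thm:main} Let $f$ have random phases and let $N\ge2$ be an integer. With probability at least $1-N^{-2}$, for all $1\le p<2$ and all $g\in L^2(\R^n)$,
\begin{equation}\label{eq:main}
\|f-g\|_2\le3\,\|(|\wh g|-|\wh f|)_+\|_2+C(\log N)^{\frac1p-\frac12}\|f-g\|_p+3\,\|\wh f\|_{L^2(|\xi|>N)},
\end{equation}
where $C=C(n,D)$. If moreover $f\in H^\sigma(\R^n)$ almost surely for some $\sigma>0$, then almost surely there is $c_f<\infty$ such that, for all such $p$ and $g$ and with $\varepsilon=\|f-g\|_p$,
\begin{equation}\label{eq:as}
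\|f-g\|_2\le3\,\|(|\wh g|-|\wh f|)_+\|_2+c_f\,\varepsilon\log(2+1/\varepsilon)^{\frac1p-\frac12}.
\end{equation}
\end{thm}

Only the excess of $|\wh g|$ over $|\wh f|$ enters, so the estimate applies on the convex set $\{g:|\wh g|\le|\wh f|\}$. As a result, the diffraction pattern can be used to repair a model of $f$ that is arbitrarily wrong on a small unknown set.

\begin{corollary}\label{cor:convex} There is $c=c(n,D)>0$ such that the following holds on the event \eqref{eq:main}. Let $f_0\in L^2$ agree with $f$ outside some set of measure at most $c/\log N$. If $|\wh g|\le|\wh f|$ and $\|g-f_0\|_1\le\|f-f_0\|_1$, then
$$\|f-g\|_2\le6\,\|\wh f\|_{L^2(|\xi|>N)}.$$
In the setting of Corollary \ref{cor:band}, $f$ is therefore the unique minimizer of $\|g-f_0\|_1$ subject to $|\wh g|\le|\wh f|$.
\end{corollary}

This convex relaxation of the modulus constraint goes back to \cite{bahmani,goldstein}. The use of $L^1$ follows Logan's phenomenon \cite{donoho}, in which the band limit alone corrects arbitrary sets of measure $cN^{-n}$.

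Theorem \ref{thm:main} comes from an inequality on $\T^n=\R^n/\Z^n$, which is where the work lies. Let $\Omega=\{-N,\dots,N\}^n$.

\begin{thm}\label{thm:torus} Let $(Y_k)_{k\in\Omega}$ be $D$-weakly dependent. Let $\psi:\C\times\C\to\R$ be Borel, with $\psi(y,\cdot)$ $1$-Lipschitz and positively homogeneous of degree one for each $y$. For $a\in\C^\Omega$ put
$$\cE(a)=\sum_{k\in\Omega}\big(\psi(Y_k,a(k))^2-\E\,\psi(Y_k,a(k))^2\big).$$
Let $\eta>0$ and $N\ge2$. With probability at least $1-|\Omega|^{-4}$, for all $h\in L^2(\T^n)$,
$$|\cE(\wh h|_\Omega)|\le\eta\,\|h\|_2^2+C(n,D,\eta)\,\log N\cdot\|h\|_1^2.$$
\end{thm}

\begin{corollary}\label{cor:kashin} Let $I$ be a uniformly random subset of $\Omega$. With probability at least $1-|\Omega|^{-4}$, every trigonometric polynomial $h$ with spectrum in $I$, or with spectrum in $\Omega\setminus I$, satisfies
$$\|h\|_2\le c_n\sqrt{\log N}\cdot\|h\|_1.$$
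With probability tending to one, the factor $\sqrt{\log N}$ is optimal up to a constant.
\end{corollary}

Bourgain and Talagrand (see \cite{talagrand}) obtained the factor $\sqrt{\log N\log\log N}$ for a small proportion of the characters. Gu\'edon, Mendelson, Pajor \& Tomczak-Jaegermann \cite{gmpt} split the system into two halves with the factor $\sqrt{\log N}(\log\log N)^{5/2}$. Burstein, Iosevich \& Krause \cite{bik2} recently lowered this to $\sqrt{\log N\log\log N}$, which is the best earlier bound we know of. These results hold for all bounded orthonormal systems, and in that generality random selection can do no better: a random half of the first $N$ Walsh functions contains a coset of a subgroup of size $\gtrsim\log N\log\log N$ \cite{green}. A proof of Theorem \ref{thm:torus} has to use the arithmetic of $\Z^n$.

\subsection{Main Idea and Extensions.}
By convexity, $|\wh f+\wh h|-|\wh f|$ is at least the component of $\wh h$ in the direction of $\wh f$. If that direction is random, the positive part of this component carries a quarter of the energy of any fixed $h$ on average. We need this for all concentrated $h$ at once, so we have to show that there are few of them: if $\|h\|_1\ll\|h\|_2/\sqrt{\log N}$, then $\wh h$ has a short approximate description.

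A greedy descent (Lemma \ref{lem:descent}) gives such a description. It is a form of the multiplicative weights method, run with one potential across all scales, in the spirit of \cite{bik1,bik2}. The splitting of $\wh h$ by size is as in \cite{haviv}. The range of the potential contributes a factor $\log\log N$ to the number of steps, and each step names a frequency at a cost of $\log N$. This gives the known bound.

We keep the number of steps and make each one cheaper, by first trapping most of $\wh h$ in small sets that have short descriptions. What cannot be trapped is a polynomial $P$ without additive structure. The main point is that such a $P$ satisfies $\|P\|_4^4\lesssim\log N$ after a harmless truncation, which prevents it from correlating with $h$. For the large coefficients of $P$, many additive relations would force the frequencies into a space of low dimension. This is a variant of the fractional Sylvester--Gallai theorem \cite{barak,dvir}, proved by a rescaling in the manner of \cite{forster}, and it is the step that fails in characteristic two. Counting sets by their dimension is an idea from \cite{green}. For the small coefficients, many relations would allow the spectrum to be predicted from a sparse random sample, drawn as in Maurey's empirical method.

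The proof of Theorem \ref{thm:main} also applies to periodic functions, the setting of crystallography, where one simply omits the integration in $\theta$. Our constants are very large. We do not know whether a non-random half of $\Omega$ can do better than Corollary \ref{cor:kashin}.

\section{Proofs}
\subsection{Notation.}
Until the end of \S\ref{sec:torus} we work on $\T^n$, with $e_k(x)=e^{2\pi ik\cdot x}$ and
$$L=\log|\Omega|,\qquad R=e^{\sqrt L},\qquad t_j=2^{-j},\qquad M=\lceil\log_2|\Omega|\rceil\le2L.$$
We fix a large constant $A\ge8$ and assume that $N$ is large in terms of $A$ and $n$. Implicit constants depend only on $n$, and in particular not on $A$. Note that $R$ exceeds every fixed power of $L$.

A \emph{code} on a set is a function $\ell$ with values in $[0,\infty]$ such that $\sum e^{-\ell}\le1$. Its values are called \emph{costs}. A list of $r$ items from a fixed set of size $e^{O(L)}$ can be coded at cost $O(L(r+1))$. Costs add when descriptions are concatenated, even if the second code depends on the first object. They do not increase under a fixed map.

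The proofs of Lemmas \ref{lem:trunc}, \ref{lem:three}, \ref{lem:pairs} and \ref{lem:tri} each contain a \emph{recipe} that turns finite data into a finite subset of $\Z^n$. The four recipes depend only on $N$ and $n$, and so define four codes $\ell^{(1)},\dots,\ell^{(4)}$ in advance. We merge them into the code $\ell(\cC)=\log8+\min_{i,\pm}\ell^{(i)}(\pm\cC)$. A set $\Gamma\subset\Omega$ is \emph{incompressible} if
\begin{equation}\label{eq:inc}
|\Gamma\cap\cC|\le A\,\ell(\cC)+\frac{|\cC|}{R}\qquad\mbox{for every finite }\cC\subset\Z^n.
\end{equation}
In that case $-\Gamma$ is incompressible too. A polynomial $P=P_1+\dots+P_M$ with $\|P\|_2\le1$ is \emph{incompressible} if the spectra $\Gamma_j$ of the $P_j$ are disjoint incompressible sets and $t_j<|\wh{P}|\le2t_j$ on $\Gamma_j$. This implies
\begin{equation}\label{eq:mass}
\sum_jt_j^2|\Gamma_j|\le1.
\end{equation}
Finally, the truncation of a polynomial $G$ is
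$$G^\flat=G\cdot\min\{1,\,L^3\|G\|_2/|G|\}.$$

\subsection{Two Lemmas on approximation.}
For $0<m\le1$ and a polynomial $G$ we write
$$W_G=m\,\frac{G}{|G|}\,\frac{\sinh|G|}{\int\cosh|G|}.$$

\begin{lemma}\label{lem:descent} Let $\|h\|_1\le m$ and $\|h\|_2\le1$. Given $\cC_1,\dots,\cC_r\subset\Omega$ and $s_1,\dots,s_r>0$, there are polynomials $G_0=0,G_1,\dots,G_r$ such that $G_j-G_{j-1}$ is a sum of $\nu_j$ terms $(s_j/m)\zeta e_k$ with $k\in\cC_j$ and $\zeta\in\{\pm1,\pm i\}$, and
$$|\wh h-\wh{W_{G_j}}|\le2s_j\ \mbox{ on }\cC_j,\qquad\sum_j\nu_js_j^2\le2m^2\log(8/m^2).$$
\end{lemma}
\begin{proof}
Let $\Phi(G)=\log\int\cosh|G|$ and $\Psi(G)=\Rem\langle h/m,G\rangle-\Phi(G)$, so that $\Psi(0)=0$. The probability density $\mu=|h|/m+1-\|h\|_1/m$ has $\|\mu\|_2\le2/m$. Two applications of Jensen's inequality give
$$\int\mu|G|\le\log\int e^{|G|}+\int\mu\log\mu\le\Phi(G)+\log2+\log\|\mu\|_2^2.$$
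Hence $\Psi\le\log(8/m^2)$.

The Hessian of $\cosh|z|$ on $\R^2$ has eigenvalues $\cosh|z|$ and $\sinh|z|/|z|\le\cosh|z|$. So the second derivative of $\Phi$ in a direction $v$ with $|v|\le1$ is at most 1. The first derivative is $\Rem\langle W_G/m,v\rangle$. In stage $j$, as long as some $k\in\cC_j$ has $|\wh h(k)-\wh{W_G}(k)|>2s_j$, we choose $\zeta$ with $\Rem\overline\zeta(\wh h(k)-\wh{W_G}(k))\ge s_j$ and add $(s_j/m)\zeta e_k$ to $G$. Each such step increases $\Psi$ by at least $s_j^2/(2m^2)$. The bound on $\Psi$ shows that every stage ends and gives the inequality.
\end{proof}

\begin{lemma}\label{lem:trunc} If the spectrum of $G$ lies in a union $\Gamma$ of $M$ incompressible sets, then
$$\|G-G^\flat\|_2\le R^{-1/4}\|G\|_2.$$
\end{lemma}
\begin{proof}
We first show that every $h\in L^2(\T^n)$ satisfies
\begin{equation}\label{eq:weak}
\|\wh h\|_{\ell^2(\Gamma)}\le L^3\|h\|_1+R^{-1/4}\|h\|_2.
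\end{equation}
Let $\|h\|_2=1$ and let $m$ be the least of $t_0,\dots,t_M$ with $m\ge\|h\|_1$. For $s=t_i\le m$, $i\le M$, apply Lemma \ref{lem:descent} with the single set $\Omega$ and accuracy $s$. It takes $O(Lm^2/s^2)$ steps and produces a function $W=W_{G_1}$. The first recipe turns $m$, $s$ and the list of steps into
$$\cC=\{k\in\Omega:|\wh W(k)|>4s\}.$$
Thus $\ell(\cC)=O(L^2m^2/s^2)$. The set $\cC$ contains all $k\in\Omega$ with $|\wh h(k)|>6s$. Also $|\wh h|>2s$ on $\cC$, so $|\cC|\le s^{-2}$. By \eqref{eq:inc},
$$s^2\,|\{k\in\Gamma:|\wh h(k)|>6s\}|=O(AL^3m^2+L/R).$$
We sum over $s$. The coefficients below $6t_M$ contribute at most $36/|\Omega|$, so $\|\wh h\|_{\ell^2(\Gamma)}^2=O(AL^4m^2+L^2/R)$. As $m\le2\|h\|_1+|\Omega|^{-1}$, this proves \eqref{eq:weak}.

Now let $\|G\|_2=1$ and $h=G-G^\flat$. Then
$$\|h\|_2^2+L^3\|h\|_1=\langle h,G\rangle\le\|\wh h\|_{\ell^2(\Gamma)},$$
and \eqref{eq:weak} gives $\|h\|_2\le R^{-1/4}$.
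\end{proof}

\subsection{Two Lemmas for the large coefficients.}
We use the Rado--Horn theorem \cite{horn}: a finite family of vectors splits into $K$ linearly independent subfamilies if every subspace of dimension $d$ contains at most $Kd$ of its members.

\begin{lemma}\label{lem:rank} Let $Y\subset X$ be finite sets and let $K\ge1$ be an integer. Suppose we are given triples in $X$ such that any two share at most one point, each contains at least two points of $Y$, and each point of $Y$ lies in at least $40K$ of them. If vectors $(v_x)_{x\in X}$ in a finite-dimensional real vector space sum to zero over each triple, then
$$\dim\operatorname{span}\{v_y:y\in Y\}\le|X|/K.$$
\end{lemma}
\begin{proof}
Choose a subspace $V$ maximizing $|\{x:v_x\in V\}|-K\dim V$. Comparison with $\{0\}$ gives $\dim V\le|X|/K$. Let $X'=\{x:v_x\notin V\}$ and $Y'=Y\cap X'$. It suffices to show that $Y'$ is empty.

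Let $u_x\neq0$, $x\in X'$, be the images of the $v_x$ in the quotient by $V$. By the maximality of $V$ and the Rado--Horn theorem, they split into $K$ independent subfamilies. Fix a Euclidean norm on the quotient. For positive definite quadratic forms $q\le|\cdot|^2$ let
$$F(q)=K\log\det q-\sum_{x\in X'}\log q(u_x).$$
Complete one of the subfamilies to a basis. Hadamard's inequality for the Gram matrix of this basis bounds $\det q$ by a constant times the product of $q(u_x)$ over the subfamily. Hence $F$ is bounded above, and we fix $q$ with $F(q)\ge\sup F-1$.

Call $x,y\in X'$ \emph{close} if $\langle u_x,u_y\rangle_q^2\ge q(u_x)q(u_y)/4$. Replacing $q(u)$ by $q(u)-\langle u,u_x\rangle_q^2/(2q(u_x))$ halves the determinant and increases no value of $q$. It multiplies $q(u_y)$ by at most $7/8$ if $y$ is close to $x$. So the number of points close to $x$ is at most
$$\frac{K\log2+1}{\log(8/7)}\le13K.$$

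Every triple that meets $X'$ contains a close pair. Indeed, either exactly two of its points lie in $X'$ and their vectors are opposite, or all three do and the longest vector is close to one of the other two. The close pair contains a point of $Y'$ and determines the triple. So at most $13K|Y'|$ triples meet $X'$. On the other hand, at least $40K|Y'|/3$ of them do. This forces $Y'=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:three} Let $\Gamma,\Gamma',\Gamma''$ be incompressible sets with at most $L^{400}$ elements, and let $v\in\Omega$. The equation $k+k'+k''=v$ has $O(AL(|\Gamma|+|\Gamma'|))$ solutions in $\Gamma\times\Gamma'\times\Gamma''$.
\end{lemma}
\begin{proof}
Let $K=\lceil C_1AL\rceil$, where $C_1$ is a large constant, and suppose that there are more than $40K(|\Gamma|+|\Gamma'|)$ solutions. We regard them as triples in the disjoint union of the three sets and write $k(x)$ for the frequency of a point $x$. Repeatedly delete a point of $\Gamma\sqcup\Gamma'$ that lies in fewer than $40K$ triples, together with these triples. Some triples survive. Let $X$ be their union and let $Y$ be the part of $X$ in $\Gamma\sqcup\Gamma'$. Then $|X|\ge K$.

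Let $\cV\subset\R^X$ be the space of functions that sum to zero over each surviving triple. Such a function is determined by its values on $Y$. Lemma \ref{lem:rank}, applied to the evaluation functionals on $\cV$, gives $\dim\cV\le|X|/K$.

Select each point of $X$ independently with probability $L^{-1/4}$. For $y\in Y$, the probability that no triple through $y$ has both of its other points selected is at most $(1-L^{-1/2})^{40K}\le1/R$. So there is $S\subset X$, of size $s\le2L^{-1/4}|X|$, such that every $y\in Y$ forms a triple with two points of $S$. Every point of $X\setminus Y$ forms a triple with two points of $Y$. With $T=k(S)$, it follows that
$$k(X)\subset\cC:=(v-T-T)\cup(T+T+T+T-v),\qquad|\cC|\le2s^4\le R.$$
It also follows that for each $x\in X$ there is a linear form $\lambda_x$ on $\R^S$, a signed sum of at most four coordinates, such that $\phi(x)=\lambda_x(\phi|_S)$ for all $\phi\in\cV$. For $x\in S$ we take the coordinate itself. The space $\cV|_S$ is then the common kernel of the forms $\lambda_x+\lambda_y+\lambda_z$, where $\{x,y,z\}$ runs over the surviving triples, and $s$ of these forms suffice. After numbering $S$, there are at most $(2s+1)^{12s}$ possibilities for $\cV|_S\subset\R^s$.

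Each of the $n$ components of $x\mapsto k(x)-v/3$ belongs to $\cV$. Therefore $T$ is determined by $s$, $\cV|_S$, $v$ and the values of $k$ on $\dim\cV$ points of $S$, say the lexicographically first set of coordinates that parametrizes $\cV|_S$. The second recipe turns these data into $\cC$, and
$$\ell(\cC)=O\Big(s\log s+L+\frac{L|X|}K\Big)=O\Big(\frac{\log L}{L^{1/4}}+\frac1{C_1A}\Big)\,|X|.$$
Applying \eqref{eq:inc} to the three sets gives $|X|\le3A\ell(\cC)+3$. This is impossible if $C_1$ and then $N$ are large enough.
\end{proof}

\subsection{Two Lemmas for the small coefficients.}
\begin{lemma}\label{lem:pairs} Let $\Gamma$ be incompressible, let $\Gamma'\subset\Omega$, and let $\Delta\subset\Omega-\Omega$ have at most $L^{34}$ elements. At most $O(AL)|\Gamma'|+L^{136}$ pairs $(l,k)\in\Gamma'\times\Gamma$ satisfy $k-l\in\Delta$.
\end{lemma}
\begin{proof}
We may assume $\Delta\ne\emptyset$. Call $l\in\Gamma'$ heavy if $|(l+\Delta)\cap\Gamma|>C_2AL$, where $C_2$ is a large constant. Suppose there are at least $|\Delta|^3$ heavy points. A translate of $\Delta$ meets at most $|\Delta|^2$ translates, so we can choose a set $S$ of $|\Delta|$ heavy points whose translates $l+\Delta$ are disjoint. The third recipe turns the lists $S$ and $\Delta$ into $\cC=S+\Delta$. We have $\ell(\cC)=O(L|\Delta|)$, $|\cC|\le R$ and $|\Gamma\cap\cC|>C_2AL|\Delta|$, which contradicts \eqref{eq:inc}. So the heavy points account for at most $|\Delta|^4$ pairs, and the others for at most $C_2AL|\Gamma'|$.
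\end{proof}

The next lemma says that, when tested against small coefficients, a cubic expression acts like three linear operators with few nonzero diagonals.

\begin{lemma}\label{lem:tri} Let $P$ be an incompressible polynomial with spectrum $\Gamma$, and let $t=t_j\le L^{-200}$, $j\le M$. Suppose that each of $F_1,F_2,F_3$ has spectrum in $\Gamma$ or in $-\Gamma$, has $L^2$ norm at most $1$, and has no nonzero coefficient of modulus less than $t$. Then there are polynomials $w_1,w_2,w_3$ with spectrum in $\Omega-\Omega$, each with at most $L^{34}$ nonzero coefficients, all of modulus at most $1$, such that
$$|\langle F_1^\flat F_2^\flat F_3^\flat-w_1F_1-w_2F_2-w_3F_3,\ P_j\rangle|\le16.$$
\end{lemma}
\begin{proof}
Put $\rho=L^{-14}$ and $\tau=t/\rho$. The product $F_2^\flat F_3^\flat$ has $L^1$ norm at most 1 and $L^2$ norm at most $L^3$. We obtain $w_1$ by keeping its Fourier coefficients on $\Omega-\Omega$ and rounding their real and imaginary parts towards zero to multiples of $\rho$. At most $L^6\rho^{-2}=L^{34}$ coefficients remain, $\|w_1\|_2\le L^3$ and $\|w_1\|_\infty\le L^{34}$. We define $w_2$ and $w_3$ symmetrically. For a triple $Z=(Z_1,Z_2,Z_3)$ let
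$$Q(Z)=Z_1^\flat Z_2^\flat Z_3^\flat-w_1Z_1-w_2Z_2-w_3Z_3.$$
Lemma \ref{lem:trunc} gives $\|w_iF_i\|_2\le L^6+L^{34}R^{-1/4}$, so $\|Q(F)\|_2\le7L^6$. Let $\Gamma^*$ be the set of $k\in\Gamma_j$ with $|\wh{Q(F)}(k)|\ge t$. If $|\Gamma^*|\le L^{-12}t^{-2}$, then
$$|\langle Q(F),P_j\rangle|\le2t^2|\Gamma_j|+2t\,|\Gamma^*|^{1/2}\|Q(F)\|_2\le16.$$
We assume that $|\Gamma^*|>L^{-12}t^{-2}$ and derive a contradiction.

Call a triple $Z$ \emph{$\kappa$-good} if the spectrum of each $Z_i$ is contained in that of $F_i$ and
\begin{enumerate}
\item[(a)] $\|Z_i\|_2^2\le1/(\kappa\rho)$ for $i=1,2,3$,
\item[(b)] $|\wh{Z_2^\flat Z_3^\flat}-\wh{w_1}|\le\rho/\kappa$ on $\Omega-\Omega$, and likewise for the other two pairs,
\item[(c)] $|\wh{Q(Z)}|\ge\kappa t$ on at least $\kappa L^{-12}t^{-2}$ points of $\Gamma_j$.
\end{enumerate}
The triple $F$ is $\frac12$-good. We claim that if $Z$ is $\kappa$-good and $Z_i=F_i$, then $Z_i$ can be replaced by a polynomial $G$ with $O(\rho t^{-2})$ nonzero coefficients, all in $\tau\Z[i]$ and of modulus at most 2, so that the new triple is $\kappa'$-good. Here $\kappa'>0$ depends only on $\kappa$. The claim is used three times, so constants may depend on $\kappa$. We prove it for $i=1$.

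\textit{Rounding.} Round the real and imaginary parts of each coefficient of $F_1$, independently, to one of the two neighboring multiples of $\tau$ in such a way that the mean is preserved. Multiples of $\tau$ stay fixed. This gives $G=F_1+\sum_l\beta_le_l$ with independent centered $\beta_l$ and
$$|\beta_l|\le2\tau,\qquad\E|\beta_l|^2\le2\tau|\wh{F_1}(l)|,\qquad\mathbb P(\wh G(l)\ne0)\le2|\wh{F_1}(l)|/\tau.$$
Since $\sum_l|\wh{F_1}(l)|\le1/t$, we have $\E\|G\|_2^2\le3/\rho$, and the expected number of nonzero coefficients is at most $2\rho t^{-2}$. By Markov's inequality, the sparsity bound and (a) hold with probability as close to 1 as we wish, at the price of larger constants. When they do, Lemma \ref{lem:trunc} gives
\begin{equation}\label{eq:err}
\|H-H^\flat\|_2\le L^{O(1)}R^{-1/4}\qquad\mbox{for }H=F_1\mbox{ and }H=G.
\end{equation}

\textit{Property (b).} For $b=2,3$, the coefficient of $(G-F_1)Z_b^\flat$ at $d$ is $\sum_l\beta_l\wh{Z_b^\flat}(d-l)$. The squared bounds on these summands add up to $O(\tau^2/\rho)$. By Hoeffding's inequality the sum exceeds $\rho$ in modulus with probability at most $4\exp(-c\rho^5t^{-2})\le e^{-L^2}$. A union bound over $d\in\Omega-\Omega$ and \eqref{eq:err} show that (b) persists, with a larger constant, outside an event of probability $o(1)$.

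\textit{Property (c).} Consider the affine map
$$\widetilde Q(H)=H\,(Z_2^\flat Z_3^\flat-w_1)-w_2Z_2-w_3Z_3.$$
It differs from $Q(H,Z_2,Z_3)$ by $(H-H^\flat)Z_2^\flat Z_3^\flat$. By \eqref{eq:err} and Parseval's identity, for $H=F_1$ and $H=G$ this difference has only $o(L^{-12}t^{-2})$ coefficients larger than $\kappa t/8$. In particular, $\mu_k=\wh{\widetilde Q(F_1)}(k)$ has modulus at least $\kappa t/2$ on at least $\frac\kappa2L^{-12}t^{-2}$ points $k\in\Gamma_j$. For such a point,
$$\Xi_k:=\wh{\widetilde Q(G)}(k)=\mu_k+\sum_l\beta_l\,\big(\wh{Z_2^\flat Z_3^\flat}-\wh{w_1}\big)(k-l).$$
The summands are independent and centered. By (b) they are $O(\tau\rho)=O(t)=O(|\mu_k|)$. If $\sigma_k^2$ denotes the variance of $\Xi_k$, then
$$\E|\Xi_k|^4=O(|\mu_k|^4+\sigma_k^4+t^2\sigma_k^2)=O\big((\E|\Xi_k|^2)^2\big).$$
The Paley--Zygmund inequality gives $|\Xi_k|\ge|\mu_k|/2\ge\kappa t/4$ with probability at least $c=c(\kappa)>0$. Hence, with probability at least $c/2$, this happens for at least a proportion $c/2$ of our points. We choose the constants in Markov's inequality so that this event meets the earlier ones. For an outcome in the intersection, the coefficients of $Q(G,Z_2,Z_3)$ have modulus at least $\kappa t/8$ on at least $\frac{c\kappa}8L^{-12}t^{-2}$ points of $\Gamma_j$. This proves the claim.

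\textit{Conclusion.} After three replacements we have a $\kappa$-good triple $Z$, with $\kappa>0$ a fixed constant, whose three entries are sparse. The fourth recipe turns $j$ and the lists of frequencies and coefficients of the $Z_i$ and $w_i$ into
$$\cC=\{k\in\Omega:|\wh{Q(Z)}(k)|\ge\kappa t\}.$$
Each item of these lists has $e^{O(L)}$ possible values, so $\ell(\cC)=O(L\rho t^{-2}+L^{35})=O(L^{-13}t^{-2})$. By (a) and Parseval's identity, $|\cC|\le L^{O(1)}t^{-2}$. Now (c) and \eqref{eq:inc} give
$$\kappa L^{-12}\le O(AL^{-13})+L^{O(1)}/R,$$
which is false for large $N$.
\end{proof}

\subsection{The fourth moment.}
\begin{lemma}\label{lem:four} Every incompressible polynomial $P$ satisfies $\|P^\flat\|_4^4=O(AL)$.
\end{lemma}
\begin{proof}
Let $S_j=P_1+\dots+P_j$, and let $j_0$ be the last index with $t_{j_0}\ge L^{-200}$.

\textit{Large coefficients.} For $j\le j_0$ we have $|\Gamma_j|\le L^{400}$ by \eqref{eq:mass}. We expand $\|S_{j_0}\|_4^4$ as a sum over additive quadruples and order the four levels as $a\le b\le c\le d$. We fix the frequency of level $a$ and apply Lemma \ref{lem:three} to $\pm\Gamma_b,\pm\Gamma_c,\pm\Gamma_d$. This gives
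$$\|S_{j_0}^\flat\|_4^4\le\|S_{j_0}\|_4^4\le O(AL)\sum_{a\le b\le c\le d}t_at_bt_ct_d\,|\Gamma_a|\,(|\Gamma_b|+|\Gamma_c|).$$
For the term with $|\Gamma_b|$ we use $t_b\le t_a$ and $\sum_{c,d\ge b}t_ct_d\le4t_b^2$. For the term with $|\Gamma_c|$ we use $\sum_{b\ge a}t_b\le2t_a$ and $\sum_{d\ge c}t_d\le2t_c$. By \eqref{eq:mass}, the sum is at most 8.

\textit{Small coefficients.} Let $j>j_0$, $U=S_j^\flat$ and $V=S_{j-1}^\flat$. We have
$$|U|^4-|V|^4=\Rem\big[(U\overline U+V\overline V)(U+V)\overline{(U-V)}\big].$$
So $\|U\|_4^4-\|V\|_4^4$ is the real part of a sum of four terms $\langle F_1^\flat F_2^\flat F_3^\flat,U-V\rangle$, where each $F_i$ is $S_j$, $S_{j-1}$ or the conjugate of one of them. By Lemma \ref{lem:trunc}, replacing $U-V$ by $P_j$ changes such a term by at most $2L^6R^{-1/4}\le1$. Lemma \ref{lem:tri} then reduces it, up to an error of 16, to three terms $\langle w_iF_i,P_j\rangle$. Lemma \ref{lem:pairs}, with $\Delta$ the spectrum of $w_i$, gives
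$$|\langle w_iF_i,P_j\rangle|\le\sum_{a\le j}4t_at_j\big(O(AL)|\Gamma_a|+L^{136}\big)\le O(AL)\sum_{a\le j}t_at_j|\Gamma_a|+1.$$
We sum over $j_0<j\le M$. Since $\sum_{j\ge a}t_j\le2t_a$, \eqref{eq:mass} yields
$$\|P^\flat\|_4^4-\|S_{j_0}^\flat\|_4^4=O(AL+M)=O(AL).\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{thm:torus}}\label{sec:torus}
\begin{proof}
We write $\wh h$ for $\wh h|_\Omega$. Since $|\cE(\wh h)|\le|\Omega|\,\|h\|_1^2$, we may assume that $N$ is large. Let $m=1/(A\sqrt L)$. By homogeneity it suffices to prove that, with the stated probability and for $A$ large enough, $|\cE(\wh h)|\le\eta$ for all $h$ with
$$\|h\|_2\le1\qquad\mbox{and}\qquad\|h\|_1\le m.$$
Fix such an $h$. Below, indices run over those $j\le M$ for which $t_j<m$, so that $\sum_jt_j^2\le2m^2$. The sets
$$\Lambda_j=\{k\in\Omega:t_j<|\wh h(k)|\le2t_j\}$$
cover all $k\in\Omega$ with $|\wh h(k)|>t_M$, and $\sum_jt_j^2|\Lambda_j|\le1$.

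\textit{Trapping the spectrum.} Start from $\Lambda_j$. As long as some set $\cC$ violates \eqref{eq:inc} for what is left, remove its elements. This ends with an incompressible set $\Gamma_j\subset\Lambda_j$. Let $\cC_j$ be the union of the sets used, intersected with $\Omega$. Then $\Lambda_j\setminus\Gamma_j\subset\cC_j$. The numbers $A\ell(\cC)+|\cC|/R$, over the sets used, add up to at most $|\Lambda_j|$. Hence $|\cC_j|\le R|\Lambda_j|$, and $\cC_j$ can be described at cost $|\Lambda_j|/A+O(L)$, where the last term records the number of sets.

The polynomial $P=\sum_j\sum_{k\in\Gamma_j}\wh h(k)e_k$ is incompressible. By H\"older's inequality, $\|h\|_{4/3}\le m^{1/2}$. Lemmas \ref{lem:trunc} and \ref{lem:four} give
\begin{equation}\label{eq:small}
\|P\|_2^2=\langle h,P\rangle\le\|h\|_{4/3}\|P^\flat\|_4+R^{-1/4}=O(A^{-1/4}).
\end{equation}

\textit{Approximating the coefficients.} Apply Lemma \ref{lem:descent} to the sets $\cC_j$ with $s_j=t_j/A$, and write $W_j=W_{G_j}$. Define inductively
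$$U_j=\{k\in\cC_j:t_j/2\le|\wh{W_j}(k)|\le3t_j\}\setminus\bigcup_{i<j}U_i,\qquad a_j=\wh{W_j}\cdot1_{U_j},\qquad a=\sum_ja_j.$$
On $\cC_j$ we have $|\wh h-\wh{W_j}|\le2t_j/A\le t_j/4$. It follows that $|\wh h-a|\le8|\wh h|/A$ on each $U_j$, and that $\Lambda_j\cap\cC_j\subset\bigcup_{i\le j}U_i$. A frequency outside all the $U_j$ thus lies in some $\Gamma_j$ or has $|\wh h(k)|\le t_M$. By \eqref{eq:small},
\begin{equation}\label{eq:approx}
\|\wh h-a\|_{\ell^2}^2\le\frac{64}{A^2}+\|P\|_2^2+\frac1{|\Omega|}=O(A^{-1/4}),\qquad\|a\|_{\ell^2}\le2.
\end{equation}

\textit{The cost.} Given $\cC_j$, the increment $G_j-G_{j-1}$ is specified by a multiset of $\nu_j$ elements of $\cC_j\times\{\pm1,\pm i\}$. Give a multiset of size $\nu$ the weight $R^{-2\nu}(1-R^{-2})^{4|\cC_j|}$. These weights add up to 1, so they define a code, and the increment costs at most $2\nu_j\sqrt L+8|\Lambda_j|/R$. The data of level $j$ therefore cost
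$$c_j=O\big(|\Lambda_j|/A+L+\nu_j\sqrt L\big).$$
Lemma \ref{lem:descent} gives $\sum_j\nu_jt_j^2\le2\log(8A^2L)/L$. Consequently
$$\sum_jt_j^2c_j=O\Big(\frac1A+m^2L+\frac{\log(8A^2L)}{\sqrt L}\Big)=O(1/A).$$
The vector $a_j$ is determined by the data of the levels $i\le j$. So there are codes $\ell_j$ on $\C^\Omega$, depending only on $N$, $n$ and $A$, with $\ell_j(a_j)\le\sum_{i\le j}c_i$. Since $\sum_{j\ge i}t_j^2\le2t_i^2$,
\begin{equation}\label{eq:cost}
\sum_jt_j^2\,(\ell_j(a_j)+5L)=O(1/A).
\end{equation}

\textit{Conclusion.} Fix $b\in\C^\Omega$. We have $0\le\psi(Y_k,b(k))^2\le|b(k)|^2$. Weak dependence and Hoeffding's lemma give $\E e^{\lambda\cE(b)}\le\exp(D\lambda^2\sum_k|b(k)|^4/8)$ for real $\lambda$, and hence
$$\mathbb P\big(|\cE(b)|>\|b\|_{\ell^\infty}\|b\|_{\ell^2}\sqrt{Du}\,\big)\le2e^{-2u}.$$
We take $u=\ell_j(b)+5L$ and sum over all $j$ and all $b$ of finite cost. Outside an event of probability $2Me^{-10L}\le|\Omega|^{-4}$, which does not depend on $h$, all these bounds hold. The $a_j$ have disjoint supports, so the Cauchy--Schwarz inequality and \eqref{eq:cost} give
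$$|\cE(a)|\le\sum_j|\cE(a_j)|\le\sum_j3t_j\|a_j\|_{\ell^2}\sqrt{D(\ell_j(a_j)+5L)}=O\big(\sqrt{D/A}\big).$$
The Lipschitz condition and \eqref{eq:approx} give
$$|\cE(\wh h)-\cE(a)|\le2\|\wh h-a\|_{\ell^2}\big(\|\wh h\|_{\ell^2}+\|a\|_{\ell^2}\big)=O(A^{-1/8}).$$
It remains to choose $A$ large in terms of $n$, $D$ and $\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $\psi(y,z)=(\Rem\overline yz/|y|)_+$ for $y\ne0$, and $\psi(0,z)=|z|$. Then
\begin{equation}\label{eq:convex}
\psi(y,z)\le(|y+z|-|y|)_+,\qquad\E\,\psi(\wh f(\xi),z)^2\ge\frac{|z|^2}4\quad\mbox{for }|\xi|\ge D.
\end{equation}

\textit{Periodization.} For $\theta\in[0,1)^n$ we apply Theorem \ref{thm:torus} to $Y_k=\wh f(k+\theta)$ with $\eta=1/36$. Let $Z(\theta)\ge0$ be the least number such that $|\cE(\wh v)|\le\eta\|v\|_2^2+Z(\theta)\|v\|_1^2$ for all $v\in L^2(\T^n)$. It is jointly measurable, because a countable dense set of $v$ suffices. We always have $Z(\theta)\le|\Omega|$, and $Z(\theta)\le C\log N$ with probability at least $1-|\Omega|^{-4}$. Thus
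$$\E\int(Z(\theta)-C\log N)_+\,d\theta\le|\Omega|^{-3}.$$
So $\int Z(\theta)d\theta\le C\log N+1$ with probability at least $1-N^{-2}$. We work on this event.

For $h\in L^1(\R^n)\cap L^2(\R^n)$, the periodic functions
$$h_\theta(x)=\sum_{l\in\Z^n}h(x+l)e^{-2\pi i\theta\cdot(x+l)}$$
satisfy $\wh{h_\theta}(k)=\wh h(k+\theta)$, $\|h_\theta\|_1\le\|h\|_1$ and $\int\|h_\theta\|_2^2d\theta=\|h\|_2^2$. Let $B=\Omega+[0,1)^n$, which contains the ball $|\xi|\le N$, and let $T(h)=\|\psi(\wh f,\wh h)\|_{L^2(B)}$. We take $v=h_\theta$ and integrate in $\theta$. For $|\xi|\ge D$ we use \eqref{eq:convex}, and for $|\xi|<D$ we use $|\wh h|\le\|h\|_1$. After taking square roots we obtain
\begin{equation}\label{eq:B}
\|\wh h\|_{L^2(B)}\le2\,T(h)+\frac13\|h\|_2+C\sqrt{\log N}\,\|h\|_1.
\end{equation}

\textit{General $p$.} Let $h=g-f$. We may assume that $\varepsilon=\|h\|_p$ is finite. Let $h_1$ be the restriction of $h$ to the set where $|h|>\varepsilon(\log N)^{1/p}$, and let $h_2=h-h_1$. Then
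$$\|h_1\|_1\le(\log N)^{\frac1p-1}\varepsilon,\qquad\|h_2\|_2\le(\log N)^{\frac1p-\frac12}\varepsilon,\qquad T(h_1)\le T(h)+\|h_2\|_2.$$
Put $d=(|\wh g|-|\wh f|)_+$. Applying \eqref{eq:B} to $h_1$ and using \eqref{eq:convex}, we get
$$\|\wh h\|_{L^2(B)}\le2\|d\|_{L^2(B)}+\frac13\|h\|_2+C(\log N)^{\frac1p-\frac12}\varepsilon.$$
Outside $B$ we use $|\wh h|\le d+2|\wh f|$. The triangle inequality in $\R^2$ combines the two regions into
$$\|h\|_2\le2\|d\|_2+\frac13\|h\|_2+C(\log N)^{\frac1p-\frac12}\varepsilon+2\|\wh f\|_{L^2(|\xi|>N)},$$
which is \eqref{eq:main}.

By the Borel--Cantelli lemma, almost surely \eqref{eq:main} holds for all $N\ge N_0(f)$. If $f\in H^\sigma$, its last term is $O_f(N^{-\sigma})$. The choice $N=N_0+\lceil\varepsilon^{-1/\sigma}\rceil$ gives \eqref{eq:as}.
\end{proof}

\subsection{Proof of the Corollaries}\label{sec:cor}
Corollary \ref{cor:band} is \eqref{eq:main} with $D=1$ and $p=1$.

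\begin{proof}[Proof of Corollary \ref{cor:law}]
Constants may now depend on $\alpha$ and $\varphi$. With $a_k=(1+|k|)^{-\alpha}$ we have
$$\wh f(\xi)=\sum_ka_k\gamma_k\wh\varphi(\xi-k),\qquad\sum_k\wh\varphi(\xi-k)=1,$$
the second identity by Poisson summation.

\textit{Upper bound.} The variables $\wh f(\xi)$ are jointly circular Gaussian. Since $\wh\varphi$ decays rapidly, the second identity shows that $|\wh\varphi(\xi-k)|\gtrsim1$ for some $k$ within bounded distance of $\xi$. The standard deviation of $\wh f(\xi)$ is therefore comparable to $(1+|\xi|)^{-\alpha}$. The matrix taking $(\gamma_l)$ to the normalized variables $\wh f(k+\theta)$ has entries $O((1+|k-l|)^{-n-1})$, so it is bounded on $\ell^2$ uniformly in $\theta$. Thus $f$ has random phases. It lies in $H^\sigma$ almost surely for $\sigma<\alpha-n/2$, and \eqref{eq:as} gives the upper bound when $K\ge3$.

For $K=K'=2$ we repeat the proof of Theorem \ref{thm:main} with $\psi(y,z)=\Imn(\overline yz/|y|)$, $\psi(0,z)=0$ and $\eta=1/32$. Now $\E\psi(\wh f(\xi),z)^2=|z|^2/2$ and $T(g-f)\le J(f,g)$. The constants $2$ and $\frac13$ in \eqref{eq:B} become $\sqrt2$ and $\frac14$. In the final inequality, $J$ has the coefficient $\frac43\sqrt2<2$ and $\|d\|_2$ has the coefficient $\frac43$.

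\textit{Lower bound.} Fix a small $\delta>0$ and let $r=\lfloor(c\log N)^{1/n}\rfloor$, where $c=c(\delta)>0$ is small. For large $N$, the box $[N,2N]^n$ contains at least $\sqrt N$ disjoint cubes $k_0+[-2r,2r]^n$ with $k_0\in\Z^n$. The event that $|\gamma_k-1|\le\delta$ throughout a given cube has probability at least $N^{-1/4}$. By independence and the Borel--Cantelli lemma, almost surely such a cube exists for every large $N$. Almost surely we also have $|\gamma_k|\le C_f\sqrt{\log(2+|k|)}$ for all $k$.

Let $k_0$ be the center of such a cube and let $a=a_{k_0}\asymp N^{-\alpha}$. For $\xi\in k_0+[-r,r]^n$ and large $N$,
\begin{equation}\label{eq:flat}
\wh f(\xi)-a=\sum_k(a_k\gamma_k-a)\,\wh\varphi(\xi-k)=O(\delta a).
\end{equation}
Indeed, inside the larger cube $|a_k\gamma_k-a|\le2\delta a$. Outside it we have $|\xi-k|\ge r$ and $|a_k\gamma_k-a|\le C_fa\sqrt{\log N}\,|\xi-k|^{\alpha+1}$, so these terms contribute $o(a)$ by the rapid decay of $\wh\varphi$.

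Let $0\le\chi\le1$ be smooth, supported in $[-1,1]^n$, and equal to 1 on this cube except on a set of measure $\delta^2$. Define $g\in L^1\cap L^2$ by
$$\wh g(\xi)=\wh f(\xi)-2a\,\chi\Big(\frac{\xi-k_0}r\Big).$$
Where the bump equals 1, \eqref{eq:flat} gives $\wh g=-\wh f+O(\delta a)$. The rest of its support has measure at most $\delta^2r^n$, and there $|\wh f-\wh g|\le2a$. Hence
$$\||\wh f|-|\wh g|\|_2+J(f,g)=O(\delta ar^{n/2}),\qquad\|f-g\|_2\ge2ar^{n/2},$$
while
$$\varepsilon_N:=\|f-g\|_p=2\|\wh\chi\|_p\,ar^{n-\frac np}\asymp_\delta N^{-\alpha}(\log N)^{1-\frac1p}.$$
We fix $\delta$ small in terms of $K$ and $K'$ and obtain
$$\omega_f(\varepsilon_N)\ge ar^{n/2}\gtrsim_\delta\varepsilon_N\Big(\log\frac1{\varepsilon_N}\Big)^{\frac1p-\frac12}.$$
Since $\omega_f$ is increasing and $\varepsilon_N\asymp\varepsilon_{N+1}\to0$, the lower bound holds for all small $\varepsilon$.
\end{proof}

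If all $\gamma_k$ equal 1, then \eqref{eq:flat} holds with $r\asymp_\delta N$. The same $g$ then gives $\omega_f(\varepsilon)\gtrsim\varepsilon^{1-n/(2\alpha)}$ for $p=1$, as claimed after Corollary \ref{cor:law}.

\begin{proof}[Proof of Corollary \ref{cor:convex}]
Let $E$ be the exceptional set and let $h=g-f$. Then
$$\|h\|_{L^1(E^c)}+\|f-f_0\|_1-\|h\|_{L^1(E)}\le\|g-f_0\|_1\le\|f-f_0\|_1<\infty.$$
Hence $\|h\|_1\le2\|h\|_{L^1(E)}\le2|E|^{1/2}\|h\|_2$. On the right of \eqref{eq:main}, with $p=1$, the first term vanishes and the second is at most $\|h\|_2/2$ if $c$ is small.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kashin}]
Apply Theorem \ref{thm:torus} with $Y_k=1_{k\in I}$, $\psi(y,z)=1_{y\ne0}|z|$ and $\eta=1/4$. If the spectrum of $h$ lies in $I$ or in $\Omega\setminus I$, then $|\cE(\wh h)|=\|h\|_2^2/2$, and the inequality follows. With probability tending to one, each of the two sets contains a cube with $\asymp\log N$ lattice points. A modulated Fej\'er kernel with spectrum in that cube has $L^1$ norm 1 and $L^2$ norm $\asymp\sqrt{\log N}$.
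\end{proof}

\end{document}
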